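# Universality of finite-size corrections to consecutive level spacings and their ratio: complex Wigner matrices and the Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading finite-size corrections to the joint distribution of two consecutive level spacings, and to the distribution of their ratio, for complex Hermitian Wigner matrices with a smooth entry density. All distributions are averaged over a smooth energy window in the bulk. After unfolding by the smoothed mean counting function, the joint distribution differs from its sine-kernel limit by an explicit multiple of the $N^{-2}$ correction of the circular unitary ensemble (CUE). The gap-ratio distribution differs from its limit by only $O(N^{-4})$ in total variation. Its leading term combines the CUE correction found by Nishigaki with a second universal function, whose coefficient is a total derivative in energy. Without unfolding, the same two functions appear at order $N^{-2}$, and the gap-ratio distribution is independent of the entry law up to $O(N^{-3+\eta})$ for every $\eta>0$. For the complex Rosenzweig–Porter model with smooth disorder and $4/3<\gamma<2$, the leading deviation is the CUE function alone, with amplitude of order $N^{-3(2-\gamma)}$. The proofs rest on an all-order expansion for determinantal processes with slowly modulated sine kernels.

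## 1 Introduction

The circular unitary ensemble CUE$_N$ [2] is the standard reference for deviations from the sine-kernel limit. Its local statistics expand in powers of $N^{-2}$, and the first correction fits the Riemann zeros once $N$ is replaced by an effective dimension [3–6]. For the ratio of consecutive spacings [7, 8], Nishigaki [1] found numerically that this correction cancels, leaving a term of order $N^{-4}$. He proposed the remaining term as a probe of finite-size effects in chaotic spectra, and later observed a similar cancellation at the hard edge [9].

This proposal raises two questions: what does the deviation look like in a model that is not exactly solvable, and what does it measure? Wigner matrices are the natural test. Their sine-kernel limit is well established [10–12], but much less is known about the approach to it. The best rate we know of for bulk gaps is $N^{-1/2+\eta}$, due to Zhang [13]. That result concerns a gap of fixed index, covers both symmetry classes and allows atomic entries. A $1/N$ correction was computed at the hard edge in [14], and subleading correlations at mesoscopic distances in [15]. We know of no earlier identification of a correction term for bulk spacing distributions of non-Gaussian Wigner matrices. We obtain such terms here for smooth complex entries, with energy averaging.

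### 1.1 Notation

For levels $x_1<\dots<x_N$ put
$$a_j=x_j-x_{j-1},\qquad b_j=x_{j+1}-x_j,\qquad r_j=\min(a_j,b_j)/\max(a_j,b_j).$$
Given weights $w_j\ge0$, let $\mathcal Z=\mathbb E\sum_{1<j<N}w_j$. Let $P_{\rm c}(a,b)$ be the density of $\mathcal Z^{-1}\mathbb E\sum_{1<j<N}w_j\delta_{(a_j,b_j)}$, and let $P_{\rm r}(r)$ be the corresponding density of $r\in(0,1]$. (The latter is $2P_{\rm r}$ in [1].) **All error terms for distributions are in the $L^1$ norm.**

For CUE$_N$ with unit mean spacing,
$$P_{\rm c}=P^{(0)}_{\rm c}+N^{-2}P^{(2)}_{\rm c}+\cdots,\qquad P_{\rm r}=P^{(0)}_{\rm r}+N^{-4}P^{(4)}_{\rm r}+\cdots.\tag{1}$$
We recover (1) in Section 4, in order to identify these functions. One further function $Q(r)$ will appear. Let $\mathbb E_0$ denote the average over $P_{\rm c}^{(0)}$, and put $\ell=\log(b/a)$. For even $f\in C_c^\infty(\mathbb R)$ we shall show that
$$\begin{aligned}
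\int_0^1 f(\log r)P^{(4)}_{\rm r}(r)\,dr&=\frac{\pi^2}{360}\,\mathbb E_0\big[3(a+b)^2f''(\ell)+(b^2-a^2)f'(\ell)\big],\\
\int_0^1 f(\log r)\,Q(r)\,dr&=\frac16\,\mathbb E_0\big[(b^2-a^2)f'(\ell)\big].
\end{aligned}\tag{2}$$
Neither function vanishes identically.

### 1.2 Results

Let $\nu=e^{-U}$ be a probability density on $\mathbb R$ with mean $0$, variance $1$ and all moments finite. Assume that $U$ is smooth and that each of its derivatives grows at most polynomially. A *smooth complex Wigner matrix* is an $N\times N$ Hermitian matrix $H$ for which
$$\sqrt N H_{ii},\qquad \sqrt{2N}\,\mathrm{Re}\,H_{ij},\qquad \sqrt{2N}\,\mathrm{Im}\,H_{ij}\qquad(i<j)$$
are independent with density $\nu$. Its eigenvalues are $\lambda_1<\dots<\lambda_N$. Put
$$\kappa=N^2\,\mathbb E|H_{12}|^4-2,\qquad \varrho_{\rm sc}(x)=\frac{\sqrt{4-x^2}}{2\pi},\qquad \mu(x)=\frac4{4-x^2}.$$
Fix $0\le w\in C_c^\infty(-2,2)$ with $\int w\varrho_{\rm sc}=1$. We use the weights $w_j=w(\lambda_j)$ and write $\overline F=\int Fw\varrho_{\rm sc}\,dx$.

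We unfold by the smoothed mean counting function $\mathcal N$, defined by
$$\mathcal N'(x)=\mathbb E\sum_j N^{1/2}\chi\big(N^{1/2}(x-\lambda_j)\big).\tag{3}$$
Here $\chi$ is a fixed real Schwartz function with $\int e^{ikx}\chi(x)dx=1$ for $k$ near $0$. The function $\mathcal N$ is deterministic. For large $N$ it is increasing on any given compact subinterval of $(-2,2)$. Spacings that reach outside the bulk have negligible weight and may be taken in absolute value.

**Theorem 1 (unfolded levels).** *Let $H$ be a smooth complex Wigner matrix and $x_j=\mathcal N(\lambda_j)$. For every $\eta>0$,*
$$P_{\rm c}=P_{\rm c}^{(0)}+\frac{\overline{A_2}}{N^2}\,P_{\rm c}^{(2)}+O(N^{-5/2+\eta}),\tag{4}$$
$$P_{\rm r}=P_{\rm r}^{(0)}+\frac1{N^4}\Big(\overline{A_4}\,P_{\rm r}^{(4)}+\overline{B_4}\,Q\Big)+O(N^{-9/2+\eta}),\tag{5}$$
*where*
$$\begin{aligned}
A_2&=\tfrac1{16}\mu^2(11\mu-3)-3\kappa(\mu-2)^2,\\
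A_4&=-\tfrac1{256}\mu^4(1085\mu^2-1158\mu+135)+\tfrac{15}2\kappa\mu^4(\mu-1),\\
B_4&=-\tfrac16\big(\varrho_{\rm sc}^{-1}\partial_x\big)^2A_2=-\tfrac{3\pi^2}{64}\mu^4(33\mu^2-34\mu+4)+\tfrac{\pi^2}2\kappa\mu^3(7\mu^2-16\mu+8).
\end{aligned}$$

Equation (4) is a Wigner-matrix counterpart of the effective-dimension law proposed in [3] for the Riemann zeros, with $N_{\rm e}^{-2}=A_2N^{-2}$. This quantity can have either sign. At the centre of the GUE spectrum, $N_{\rm e}=\sqrt2\,N$. The polynomials $A_4$ and $B_4$ are linearly independent for every $\kappa$, so the order $N^{-4}$ in (5) is attained for suitable $w$.

**Theorem 2 (no unfolding).** *Let $H$ be a smooth complex Wigner matrix and $x_j=\lambda_j$. For every $\eta>0$,*
$$P_{\rm r}=P_{\rm r}^{(0)}+\frac1{4N^2}\Big(15\,\overline{\mu^2(\mu-1)}\;P_{\rm r}^{(4)}+\pi^2\,\overline{\mu^2(3\mu-2)}\;Q\Big)+O(N^{-3+\eta}).\tag{6}$$

The entry law does not appear in the displayed terms of (6), although it already affects the mean density at relative order $1/N$ [16].

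Let $\mathsf G$ denote a GUE matrix with density proportional to $e^{-N\operatorname{tr}\mathsf G^2/2}$. The complex Rosenzweig–Porter model [17, 18] is
$$H=\operatorname{diag}(\alpha_1,\dots,\alpha_N)+N^{(1-\gamma)/2}\,\mathsf G,$$
where the $\alpha_j$ are independent of each other and of $\mathsf G$, with common density $\nu_0$. For $1<\gamma<2$ its bulk statistics converge to those of the sine kernel [19].

**Theorem 3.** *Let $\nu_0$ be a Schwartz function and $4/3<\gamma<2$. Let $0\le w\in C_c^\infty$ be supported in an open interval on which $\nu_0>0$, with $\int w\nu_0=1$. For $x_j=\lambda_j$ and $w_j=w(\lambda_j)$,*
$$P_{\rm r}=P_{\rm r}^{(0)}+\frac{15}{4\pi^3}\left(\int\frac{w\,\nu_0}{N_{\rm T}^3}\,dx\right)P_{\rm r}^{(4)}+o\big(N^{-3(2-\gamma)}\big),\qquad N_{\rm T}(x)=\pi N^{2-\gamma}\nu_0(x)^2.$$

In all three theorems the shape of the gap-ratio deviation is forced by scale invariance. The coefficient of $P_{\rm r}^{(4)}$ measures a renormalized mean square of the gradient of the local density. In particular, observing the shape $P^{(4)}_{\rm r}$ does not by itself indicate closeness to CUE$_N$ at order $N^{-4}$.

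The idea of averaging sine kernels over a fluctuating counting function is due to Bogomolny and Keating [20], who used it heuristically for the Riemann zeros. Our main tool is a rigorous version of it, in which a linear functional built from the boson–fermion correspondence replaces the average. The reduction of Wigner matrices to a determinantal process follows [10, 11].

Section 2 proves the general expansion. Section 3 shows that it applies to a matrix with a small GUE component. Section 4 derives the resulting spacing and ratio distributions, and Section 5 proves Theorems 1–3.

## 2 Jánossy density of modulated sine kernels

### 2.1 Preliminary

Let $a,b>0$ and $L=a+b$. For a continuous kernel $K$ on $[-a,b]^2$ define
$$J[K](a,b)=\sum_{n\ge3}\frac{(-1)^{n-3}}{(n-3)!}\int_{[-a,b]^{n-3}}\det[K(y_i,y_j)]_{i,j=1}^n\,dy_4\cdots dy_n,$$
where $(y_1,y_2,y_3)=(-a,0,b)$. For a determinantal point process (DPP) with kernel $K$, the Jánossy density $J[K(x+\cdot,x+\cdot)](a,b)$ is the intensity of levels at $x$ with adjacent spacings $a$ and $b$. It is unchanged by a conjugation $K(y,z)\mapsto f(y)K(y,z)/f(z)$. Write
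$$S[\varphi](y,z)=\frac{\sin\pi(\varphi(y)-\varphi(z))}{\pi(y-z)},$$
and let $S_\rho$ be the case $\varphi(y)=\rho y$.

**Lemma 1.** *Let $\rho$ range over a compact subset of $(0,\infty)$, and let $\|K-S_\rho\|_\infty\le(1+L)^{-2}$ on $[-a,b]^2$. Then $\det(\mathbb I-K)$, $J[K]$ and each Fréchet derivative of $J$ at $K$ are $O(e^{-cL})$ for some $c>0$.*

*Proof.* Allow twice the stated radius. For $B\subset\{-a,0,b\}$ let $m_B$ be Lebesgue measure on $[-a,b]$ plus unit masses at the points of $B$. Let $d_B$ be the Fredholm series of $\mathbb I-K$ with respect to $m_B$. Determinants with a repeated point vanish, so $J[K]=\sum_B(-1)^{|B|}d_B$. Carleman's inequality [21] gives
$$\log|d_B|\le-\mathrm{Re}\int K(y,y)\,dm_B+\tfrac12\iint|K|^2\,dm_B\,dm_B .$$
Since $\int_{\mathbb R}S_\rho(y,z)^2dz=\rho$, the right side is at most $-\rho L/2+C$. The functional $J$ is entire in $K$, so Cauchy's estimates bound its derivatives. The powers of $1+L$ are absorbed by decreasing $c$. ∎

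Let $\epsilon\to0$ and $0<\theta\le1$. We call a DPP *$(\epsilon,\theta)$-modulated* on an interval $I$ if, after a conjugation, its kernel on $I\times I$ is
$$K(x,y)=\sum_{\sigma,\tau=\pm}e^{i\pi\sigma\phi(x)}k_{\sigma\tau}(x,y)e^{-i\pi\tau\phi(y)}+O(\epsilon^\infty),\qquad k_{\sigma\tau}=\frac{\sigma\delta_{\sigma\tau}}{2\pi i(x-y)}+c_{\sigma\tau}.\tag{7}$$
Here $\phi$ is real, $\rho=\phi'$ is bounded above and below by positive constants, and
$$\rho^{(n)}=O(\theta\epsilon^n)\quad(n\ge1),\qquad \partial_x^m\partial_y^nc_{\sigma\tau}=O(\epsilon^{m+n+1})\quad(m,n\ge0).$$
The symbol $O(\epsilon^\infty)$ means $O(\epsilon^n)$ for every $n$. For $c=0$ the main term of (7) is $S[\phi]$.

Consider a change of variable $\xi=\psi(x)$ with $\psi'\asymp1$ and $\psi^{(n+1)}=O(\epsilon^n)$. It preserves the form (7), with $\theta=1$, new phase $\phi\circ\psi^{-1}$, and new matrix $k(x,y)/\sqrt{\psi'(x)\psi'(y)}$. Indeed, $(\xi-\xi')/\big((x-y)\sqrt{\psi'(x)\psi'(y)}\big)$ equals $1$ on the diagonal and has $n$th derivatives $O(\epsilon^n)$.

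### 2.2 A linear functional

Consider matrices whose rows and columns are indexed by $\{\pm\}\times\mathbb Z_{\ge0}$. A minor with rows $(\sigma_i,m_i)$ and columns $(\tau_i,n_i)$ has *weight* $\sum(m_i+n_i+1)$ and *charge* $\sum(\sigma_i-\tau_i)$. It is *neutral* if its charge is zero. The empty minor equals $1$.

Take indeterminates $v_n^\pm$ of weight $n+1$, for $n\ge0$, and set
$$v_n=\tfrac12(v_n^++v_n^-),\qquad u^\pm(y)=\sum_{n\ge0}v_n^\pm\frac{y^{n+1}}{(n+1)!}.$$
Let $\hat{\mathsf c}$ be the matrix of coefficients of $y^mz^n$ in
$$\hat c_{\sigma\tau}(y,z)=\sigma\delta_{\sigma\tau}\,\frac{e^{i\pi\sigma(u^\sigma(y)-u^\sigma(z))}-1}{2\pi i(y-z)}.$$

**Lemma 2.** *The neutral minors of $\hat{\mathsf c}$ of weight $d$ form a basis of the polynomials of weight $d$ in the $v^\pm_n$. All other minors vanish.*

*Proof.* The matrix is block diagonal, which gives the last assertion. Regard $h(y)=e^{i\pi\sigma u^\sigma(y)}$ as the generating function of the complete symmetric functions. The power sums are then nonzero multiples of the $v_n^\sigma$. The hook and Giambelli formulas [22, Ch. I.3] state that
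$$\frac{h(y)/h(z)-1}{y-z}=\sum_{m,n}s_{(m|n)}\,y^m(-z)^n,\qquad \det[s_{(m_i|n_j)}]=s_{(m_1,\dots,m_k|n_1,\dots,n_k)}.$$
Thus the neutral minors are nonzero multiples of the products $s_\lambda(v^+)s_{\lambda'}(v^-)$ of Schur functions. Each pair of partitions occurs once, with weight $|\lambda|+|\lambda'|$. These products form a basis. ∎

For a modulated kernel let $\mathsf c(x)$ be the matrix of Taylor coefficients of $c(x+y,x+z)$. By Lemma 2 there is a unique linear functional $\langle\cdot\rangle_x$ on polynomials in the $v_n^\pm$ that sends each neutral minor of $\hat{\mathsf c}$ to the same minor of $\mathsf c(x)$. It need not be positive.

Let $D$ be the derivation with $Dv_n^\pm=v_{n+1}^\pm$. For a polynomial $p$ of weight $d$,
$$\langle p\rangle_x=O(\epsilon^d),\qquad\partial_x\langle p\rangle_x=\langle Dp\rangle_x.\tag{8}$$
The first relation follows from the bounds on $c$. For the second, note that
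$$\partial_x\mathsf c_{\sigma m,\tau n}=(m+1)\mathsf c_{\sigma\,m+1,\tau n}+(n+1)\mathsf c_{\sigma m,\tau\,n+1},$$
and that $D$ acts on $\hat{\mathsf c}$ by the same rule. Hence $\partial_x$ and $D$ take a neutral minor to the same combination of neutral minors.

Fix $M\ge4$. For a smooth function $\Phi(\rho_0,\rho_1,\dots)$ of finitely many variables, define $[\Phi]_x$ as follows. Expand $\Phi(\rho(x)+v_0,\rho'(x)+v_1,\dots)$ in the $v_n$, keep the terms of weight at most $M$, and apply $\langle\cdot\rangle_x$. Set $D\rho_n=\rho_{n+1}$. If the derivatives of $\Phi$ are bounded, then (8) gives
$$[\Phi\,\rho_{n_1}\cdots\rho_{n_k}]_x=O\big((\theta+\epsilon)^k\epsilon^{n_1+\dots+n_k}\big)\qquad(n_i\ge1),\tag{9}$$
$$\partial_x[\Phi]_x=[D\Phi]_x+O(\epsilon^{M+1}).\tag{10}$$
The error in (10) comes from applying $D$ to the terms of weight exactly $M$.

We need two explicit values. Put $d_n=\rho_n-\delta_{n0}$ and $\bar\rho(x)=\rho(x)+\operatorname{tr}c(x,x)$. For $m,n\in\{0,1\}$,
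$$[\rho_n]_x=\bar\rho^{(n)}(x),\qquad[d_md_n]_x=\partial_y^m\partial_z^n\mathcal W(y,z)\big|_{y=z=x},\tag{11}$$
where
$$\mathcal W(y,z)=(\bar\rho(y)-1)(\bar\rho(z)-1)-\operatorname{tr}\big(k(y,z)k(z,y)\big)+\frac1{2\pi^2(y-z)^2}.\tag{12}$$
To see this, consider $\operatorname{tr}c(y,y)$ and the smooth function
$$\sum_{\sigma,\tau}\big(c_{\sigma\sigma}(y,y)c_{\tau\tau}(z,z)-c_{\sigma\tau}(y,z)c_{\tau\sigma}(z,y)\big)+\sum_\sigma\sigma\,\frac{c_{\sigma\sigma}(y,z)-c_{\sigma\sigma}(z,y)}{2\pi i(y-z)}.$$
Their Taylor coefficients are fixed linear combinations of neutral minors. For $c=\hat c$ the two functions equal $u'(y)$ and $u'(y)u'(z)$, where $u=(u^++u^-)/2$. This proves (11).

### 2.3 The expansion

Put
$$\mathcal J(\rho_0,\dots,\rho_M;a,b)=J[S[\varphi]](a,b),\qquad\varphi(y)=\sum_{n=0}^M\rho_n\frac{y^{n+1}}{(n+1)!}.$$
The *order* of a monomial $\rho_{n_1}\cdots\rho_{n_k}$, with all $n_i\ge1$, is $n_1+\dots+n_k$. Let $\mathcal J_M$ be the part of order at most $M$ of the Taylor series of $\mathcal J$ in $\rho_1,\dots,\rho_M$. By Lemma 1, its coefficients and their $\rho_0$-derivatives are $O(e^{-cL})$.

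**Proposition 3.** *Consider an $(\epsilon,\theta)$-modulated DPP on $I$. Let $w\ge0$ satisfy $w^{(n)}=O(\epsilon^n)$ for $n\ge0$, with support at distance at least $\log^2\epsilon$ from the complement of $I$. For the weights $w_j=w(x_j)$,*
$$\mathcal Z=\int w\,[\rho_0]_x\,dx+O(|I|\epsilon^\infty),\qquad\mathcal ZP_{\rm c}=\int w\,[\mathcal J_M]_x\,dx+O(|I|\epsilon^{M+1}).\tag{13}$$

*Proof.* **Long spacings.** Put $L_0=\log^2\epsilon$, and let $a_1=b_N=\infty$. A level with $a_j+b_j>L_0$ borders an empty interval of length $L_0/2$. This interval contains a cell of the grid $(L_0/4)\mathbb Z$, and each empty cell arises in this way from at most two levels.

On a cell, $K$ differs from some $S_\rho$ by $O(\epsilon L_0)$. By Lemma 1 the cell is empty with probability $O(e^{-cL_0})=O(\epsilon^\infty)$. The range $L>L_0$ is therefore negligible in $\mathcal ZP_{\rm c}$, as are the extreme levels in $\mathcal Z$. That range is also negligible in $\mathcal J_M$. The first formula in (13) now follows from
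$$K(x,x)=\bar\rho(x)+\sum_\sigma e^{2\pi i\sigma\phi(x)}c_{\sigma,-\sigma}(x,x)+O(\epsilon^\infty),\tag{14}$$
because repeated integration by parts removes the oscillating terms.

**Finite-rank approximation.** Let $L\le L_0$. For a matrix $\Gamma$ with indices $m,n\le M$, put
$$K_\Gamma(y,z)=S[\varphi](y,z)+\sum\Gamma_{\sigma m,\tau n}\,y^mz^n\,e^{i\pi(\sigma\varphi(y)-\tau\varphi(z))}.$$
Choose $\rho_n=\rho^{(n)}(x)$ and $\Gamma_{\sigma m,\tau n}=e^{i\pi(\sigma-\tau)\phi(x)}\mathsf c_{\sigma m,\tau n}(x)$. By Taylor's theorem,
$$K(x+y,x+z)=K_\Gamma(y,z)+O\big(\epsilon^{M+1}(1+L)^C\big)\quad\text{on }[-a,b]^2 .$$
Both kernels lie in the ball of Lemma 1. Their Jánossy densities therefore differ by $O(\epsilon^{M+1}e^{-cL})$.

The Cauchy–Binet formula, applied to each determinant in the series for $J$, gives a finite sum over minors:
$$J[K_\Gamma]=\sum_\Delta\Delta(\Gamma)\,J_\Delta(\rho_0,\dots,\rho_M;a,b).\tag{15}$$
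Up to sign, $J_\Delta$ is the mixed derivative of the left side at $\Gamma=0$ with respect to the diagonal entries of $\Delta$. By Lemma 1, $J_\Delta$ and its $\rho_n$-derivatives are $O(e^{-cL})$ whenever $\rho_1,\dots,\rho_M=O(\epsilon)$.

**Averaging over $x$.** A minor of charge $e$ contributes
$$\int e^{i\pi e\phi(x)}\,w(x)\,\Delta(\mathsf c(x))\,J_\Delta\,dx.$$
The $n$th derivative of the non-oscillating factor is $O(\epsilon^ne^{-cL})$. For $e\ne0$, integration by parts bounds the integral by $O(|I|\epsilon^\infty e^{-cL})$. Neutral minors of weight greater than $M$ contribute $O(|I|\epsilon^{M+1}e^{-cL})$. By the definition of $\langle\cdot\rangle_x$, the remaining terms sum to
$$\int w(x)\Big\langle\sum_{{\rm weight}(\Delta)\le M}\Delta(\hat{\mathsf c})\,J_\Delta\Big\rangle_x dx.\tag{16}$$

**Identification.** We have the identity
$$S[\varphi](y,z)+\sum_\sigma e^{i\pi\sigma(\varphi(y)-\varphi(z))}\hat c_{\sigma\sigma}(y,z)=\frac{f(y)}{f(z)}\,S[\varphi+u](y,z),\qquad f=e^{i\pi(u^+-u^-)/2}.$$
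Entries of $\hat{\mathsf c}$ with an index exceeding $M$ have weight greater than $M$. So by (15), the sum in (16) is the part of weight at most $M$ of $\mathcal J(\rho_0+v_0,\dots,\rho_M+v_M)$. Thus (16) equals $\int w[\mathcal J]_x\,dx$.

Finally, by Taylor's theorem $\mathcal J-\mathcal J_M$ is a finite sum of monomials of order greater than $M$, times smooth functions with derivatives $O(e^{-cL})$. By (9), $[\mathcal J-\mathcal J_M]_x=O(\epsilon^{M+1}e^{-cL})$. Integration over $a$ and $b$ completes the proof. ∎

## 3 The deformed GUE kernel revisited

Let $H=H_0+\sqrt t\,\mathsf G$, where $H_0$ is a deterministic Hermitian matrix with eigenvalues $\alpha_j$. Assume $N^{-1+\delta}\le t\le1$ for some $\delta>0$, and put
$$g(z)=\frac1N\sum_j\frac1{\alpha_j-z},\qquad\epsilon=\frac1{Nt}.$$
Fix a compact interval $I$. We assume that there are a constant $c_0>0$ and numbers $\theta=\theta_N\to0$ such that
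$$|g(z)|\le c_0^{-1},\quad t|g'(z)|\le\theta\quad(\mathrm{Im}\,z\ge c_0t);\qquad\mathrm{Im}\,g(x+it)\ge8c_0\quad(x\in I).\tag{H}$$

Let $x_0\in I$ and $|x-x_0|\le c_0t$. The map $z\mapsto x+tg(z)$ is a contraction of the disc with centre $x_0+tg(x_0+it)$ and radius $2c_0t$. Hence the equation
$$\zeta=x+tg(\zeta)$$
has a solution $\zeta(x)$, unique in $\mathrm{Im}\,z\ge c_0t$ and analytic in the $c_0t$-neighbourhood of $I$. It satisfies $\mathrm{Im}\,\zeta\ge6c_0t$ and $\zeta'=1+O(\theta)$. Put
$$\zeta_+=\zeta,\qquad\zeta_-(x)=\overline{\zeta(\bar x)},\qquad\varrho=\frac{\zeta_+-\zeta_-}{2\pi it}.$$
On $I$ we have $\varrho\asymp1$, and $\varrho^{(n)}=O(\theta t^{-n})$ for $n\ge1$ by Cauchy's estimates. Let $\mathcal U$ be the $c_0t/2$-neighbourhood of $I$.

**Proposition 4.** *Under (H), the eigenvalues of $H$ form a DPP whose kernel has the form (7) on $I\times I$, with $\phi'=N\varrho$. The matrix $c$ is analytic and $O(1/t)$ on $\mathcal U\times\mathcal U$, where*
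$$k_{\sigma\tau}(x,y)=\frac\sigma{2\pi i}\,\frac{\sqrt{\zeta_\sigma'(x)\zeta_\tau'(y)}}{\zeta_\sigma(x)-\zeta_\tau(y)}+O(\epsilon/t),\qquad\operatorname{tr}c(x,x)=O(\epsilon/t).\tag{17}$$
*In particular, the points $N\lambda_j$ are $(\epsilon,\theta)$-modulated on $NI$.*

*Proof.* Put
$$\Sigma_x(z)=\frac{(z-x)^2}{2t}+\frac1N\sum_j\log(z-\alpha_j),\qquad\Xi(z)=z-tg(z).$$
Then $t\Sigma_x'=\Xi-x$, so the points $\zeta_\pm(x)$ are saddles. By [23] and [10], the eigenvalues form a DPP with kernel
$$K(x,y)=\frac N{(2\pi i)^2t}\int d\omega\oint dz\;\frac{e^{N(\Sigma_y(\omega)-\Sigma_x(z))}}{\omega-z}.$$
The $z$-contour encircles the $\alpha_j$ positively. The $\omega$-contour is an upward vertical line disjoint from it.

**Removing the pole.** The integral of $\partial_z+\partial_\omega$ applied to the integrand is zero. This gives
$$(x-y)K(x,y)=\frac N{4\pi^2t}\int d\omega\oint dz\;F(z,\omega)\,e^{N(\Sigma_y(\omega)-\Sigma_x(z))},$$
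$$F(z,\omega)=\frac{\Xi(\omega)-\Xi(z)}{\omega-z}=1-\frac tN\sum_j\frac1{(\alpha_j-z)(\alpha_j-\omega)}.$$
The new integrand is entire in $\omega$. For $x,y\in I$ we may therefore integrate $z$ over the horizontal lines through $\zeta_\pm(x)$, and $\omega$ over the vertical line through $\zeta_\pm(y)$.

Conjugate $K$ by $e^{N\,\mathrm{Re}\,\Sigma_x(\zeta(x))}$, and define $\pi\phi(x)=-N\,\mathrm{Im}\,\Sigma_x(\zeta(x))$. Since $\frac d{dx}\Sigma_x(\zeta(x))=(x-\zeta(x))/t$, we have $\phi'=N\varrho$.

**Localization.** By (H), $t\Sigma''=1+O(\theta)$ for $|\mathrm{Im}\,z|\ge c_0t$. Therefore
$$\begin{aligned}
\mathrm{Re}\,[\Sigma_x(\zeta(x)+p)-\Sigma_x(\zeta(x))]&\ge p^2/4t&&(p\in\mathbb R),\\
\mathrm{Re}\,[\Sigma_y(\zeta(y)+ip')-\Sigma_y(\zeta(y))]&\le-p'^2/4t&&(p'\ge-c_0t).
\end{aligned}\tag{18}$$
On the vertical line, with $s=\mathrm{Im}\,\omega>0$,
$$t\,\partial_s\mathrm{Re}\,\Sigma_y(\omega)=-s\Big(1-\frac tN\sum_j|\omega-\alpha_j|^{-2}\Big).$$
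The bracket increases with $s$ and vanishes at $s=\mathrm{Im}\,\zeta(y)$. So $\mathrm{Re}\,\Sigma_y$ increases up to the saddle. The lower half-plane is symmetric.

Also $|F|\le1+C\max_j|\omega-\alpha_j|^{-1}$. For $|s|\le1/N$, cancel the singular factor against $\prod_j(\omega-\alpha_j)$ and bound the remaining product by its value at $s=1/N$. Thus $F$ costs at most a factor $CN$.

It follows that the contribution from outside the four squares
$$z=\zeta_\sigma(x)+p,\qquad\omega=\zeta_\tau(y)+ip',\qquad|p|,|p'|\le c_0t,$$
is $O(N^Ce^{-cNt})$. Its $y$-derivative obeys the same bound. Indeed, differentiation produces only endpoint terms and factors polynomial in $N$ and $\omega$.

**The four squares.** The square $(\sigma,\tau)$ contributes $e^{i\pi(\sigma\phi(x)-\tau\phi(y))}h_{\sigma\tau}(x,y)$, where
$$h_{\sigma\tau}=\frac{-i\sigma N}{4\pi^2t}\iint Fe^\Psi\,dp\,dp',$$
$$\Psi=N[\Sigma_y(\omega)-\Sigma_y(\zeta_\tau(y))]-N[\Sigma_x(z)-\Sigma_x(\zeta_\sigma(x))].$$
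These formulas are analytic for $x,y$ in the $c_0t$-neighbourhood of $I$, and (18) remains valid there. The amplitude $F$ is bounded near the squares, by the bound on $g'$ if $\sigma=\tau$ and by the bound on $g$ otherwise. Laplace's method, with $\Xi'(\zeta)=1/\zeta'$, gives uniformly
$$h_{\sigma\tau}(x,y)=\frac\sigma{2\pi i}\,\frac{(x-y)\sqrt{\zeta'_\sigma(x)\zeta'_\tau(y)}}{\zeta_\sigma(x)-\zeta_\tau(y)}+O(\epsilon).\tag{19}$$

On the diagonal we can do better. For $x=y$,
$$\frac NtFe^\Psi=\frac{(\partial_p-i\partial_{p'})e^\Psi}{\omega-z}.$$
Integrate by parts. The boundary terms are exponentially small. If $\sigma\ne\tau$ nothing else remains. If $\sigma=\tau$, then $\omega-z=-(p-ip')$, and $(\partial_p-i\partial_{p'})(p-ip')^{-1}$ is $2\pi$ times the Dirac mass at the origin. Hence
$$h_{\sigma\tau}(x,x)=\frac{\sigma\delta_{\sigma\tau}}{2\pi i}+O(N^Ce^{-cNt}).$$

Define $c(x,y)=(h(x,y)-h(x,x))/(x-y)$. Then (7), multiplied by $x-y$, holds with an error that is exponentially small together with its $y$-derivative. This error vanishes at $y=x$, so we may divide by $x-y$.

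Cauchy's estimates and (19) give $c=O(1/t)$ and the first part of (17). The second part follows because $\sqrt{\zeta'(x)\zeta'(y)}/(\zeta(x)-\zeta(y))-1/(x-y)$ is regular and antisymmetric. ∎

## 4 Probability distributions

From now on $M=4$.

### 4.1 Scale invariance

The definition of $J$ gives
$$\mathcal J(\lambda\rho_0,\lambda^2\rho_1,\dots;a,b)=\lambda^3\mathcal J(\rho_0,\rho_1,\dots;\lambda a,\lambda b).$$
Reflection exchanges $a$ and $b$ and sends $\rho_n$ to $(-1)^n\rho_n$. So in $\mathcal J_4$, a monomial of order $d$ with $k$ factors has a coefficient of the form
$$\rho_0^{3-d-k}\,j(\rho_0a,\rho_0b),\qquad j(b,a)=(-1)^dj(a,b).$$
Its marginal in $r$ is $\rho_0^{1-d-k}$ times a fixed function of $r$, and vanishes for odd $d$.

The only terms of order two are therefore $\rho_2/\rho_0^2$ and $\rho_1^2/\rho_0^3$. Since $D^2(1/\rho_0)=-\rho_2/\rho_0^2+2\rho_1^2/\rho_0^3$, the $r$-marginal of $\mathcal J_4$ can be written as
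$$\rho_0P_{\rm r}^{(0)}+R\,\frac{\rho_1^2}{\rho_0^3}+Q\,D^2\frac1{\rho_0}+(\text{terms of order }4),\tag{20}$$
with universal integrable functions $R(r)$ and $Q(r)$. Insert (20) in (13). Use (9) for the terms of order four, and (10) to integrate by parts twice. The result is
$$\mathcal Z\big(P_{\rm r}-P_{\rm r}^{(0)}\big)=R\int w\,[\rho_1^2/\rho_0^3]_x\,dx+Q\int w''\,[1/\rho_0]_x\,dx+O\big(|I|(\theta+\epsilon)\epsilon^4\big).\tag{21}$$

### 4.2 Identification with the CUE corrections

The CUE$_N$ kernel is
$$\frac{\sin\pi(x-y)}{N\sin(\pi(x-y)/N)}.$$
It is modulated on $[0,N/2]$ with $\epsilon=1/N$, $\phi(x)=x$ and $\bar\rho=1$. From (12),
$$\mathcal W=\frac1{2\pi^2(y-z)^2}-\frac1{2N^2\sin^2(\pi(y-z)/N)}=-\frac1{6N^2}-\frac{\pi^2(y-z)^2}{30N^4}-\cdots.$$
Hence $[d_0^2]=-1/(6N^2)$ and $[d_1^2]=\pi^2/(15N^4)$. All brackets are independent of $x$, so the $Q$ term in (21) vanishes. Equations (13) and (21) give (1), with
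$$P_{\rm c}^{(2)}=-\frac1{12}\,\partial_\rho^2\big[\rho^3P^{(0)}_{\rm c}(\rho a,\rho b)\big]_{\rho=1},\qquad P_{\rm r}^{(4)}=\frac{\pi^2}{15}R.\tag{22}$$
The first formula is the two-spacing form of a relation of Forrester and Shen [6]. It shows that $P_{\rm c}^{(2)}$ has zero $r$-marginal.

We now prove (2). Take $\rho_0=1$, $\rho_1=O(s)$, $\rho_2=O(s^2)$ and $\rho_3=\rho_4=0$. Let $s\to0$ and restrict to $L\le\log^2s$. We compute $\iint f(\ell)\mathcal J\,da\,db$ through order $s^2$ by substituting $\xi=\varphi(y)$.

With $\psi=\varphi^{-1}$, the kernel becomes
$$S_1(\xi,\xi')\,\frac{(\xi-\xi')\sqrt{\psi'(\xi)\psi'(\xi')}}{\psi(\xi)-\psi(\xi')}=S_1(\xi,\xi')\Big(1+\beta(\xi-\xi')^2+O\big(s^3(1+L)^C\big)\Big),$$
with a constant $\beta=O(s^2)$. The $\beta$ term is proportional to the $N^{-2}$ term of the CUE kernel. So the new spacings $(a',b')$ have density $P_{\rm c}^{(0)}$, plus an $O(s^2)$ multiple of $P_{\rm c}^{(2)}$, plus $O(s^3)$. The multiple of $P^{(2)}_{\rm c}$ does not contribute at order $s^2$, since its $r$-marginal is zero.

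Write $\log\psi'(\xi)=h_1\xi+h_2\xi^2/2+\cdots$, so that $h_1=-\rho_1$ and $h_2=2\rho_1^2-\rho_2$. Then
$$\log\frac ba=\log\frac{b'}{a'}+\frac{h_1}2(a'+b')+\Big(\frac{h_2}6+\frac{h_1^2}{24}\Big)(b'^2-a'^2)+O\big(s^3(1+L)^C\big).$$
Expand $f$ to second order. The term linear in $h_1$ vanishes by symmetry. Comparing the coefficients of $h_1^2$ and $h_2$ with (20), and using (22), gives (2).

Finally take $f(\ell)=\ell^2$ with a smooth cutoff tending to infinity. By Lemma 1 and dominated convergence, both right sides of (2) have strictly positive limits. So $P_{\rm r}^{(4)}\ne0$ and $Q\ne0$.

### 4.3 Gap ratios of a deformed GUE matrix

**Corollary 5.** *Assume (H), and fix $0\le w\in C_c^\infty$ supported in the interior of $I$. For $x_j=\lambda_j$ and $w_j=w(\lambda_j)$ we have $\mathcal Z/N=\int w\varrho\,dx+O(\epsilon)$ and*
$$\frac{\mathcal Z}N\big(P_{\rm r}-P_{\rm r}^{(0)}\big)=\frac1{N^2}\int\Big(\frac{15}{\pi^2}\frac{w\varrho'^2}{\varrho^3}P_{\rm r}^{(4)}+\frac{w''}\varrho Q\Big)dx+O\big((\theta+\epsilon)\epsilon^3+\epsilon N^{-2}\big).\tag{23}$$

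*Proof.* Apply (21) to the points $N\lambda_j$. By (8), $[1/\rho_0]=1/\rho+O(\epsilon)$ and $[\rho_1^2/\rho_0^3]=\rho'^2/\rho^3+O((\theta+\epsilon)\epsilon^3)$. Then return to the variable $x$. ∎

## 5 Wigner matrices and the Rosenzweig–Porter model

### 5.1 Inserting a Gaussian component

The following form of the reverse heat flow goes back to [11].

**Lemma 6.** *For small $t$ there is a probability density $\nu_t\le2\nu$, with mean $0$ and variance $1$, that has the following property. If $X\sim\nu_t$ and $Z$ is an independent standard Gaussian, then the density of $\sqrt{1-t}\,X+\sqrt t\,Z$ is within $O(t^\infty)$ of $\nu$ in $L^1$.*

*Proof.* Let $\mathcal Lf=\frac12(f'+xf)'$ and $e^{-s}=1-t$. The density in question is $e^{s\mathcal L}\nu_t$. Put $f_n=\sum_{k<n}(-s\mathcal L)^k\nu/k!$. Then
$$\frac d{ds}e^{s\mathcal L}f_n=\frac{(-s)^{n-1}}{(n-1)!}\,e^{s\mathcal L}\mathcal L^n\nu,$$
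so $\|e^{s\mathcal L}f_n-\nu\|_1=O(s^n)$. The function $f_n$ has mass $1$, mean $0$ and variance $1$, and $|f_n/\nu-1|\le Cs(1+|x|)^C$.

Replace $f_n$ by $\nu$ wherever $|f_n/\nu-1|>1/2$. This changes $f_n$ in $L^1$, and changes its moments, by $O(s^\infty)$. Restore the mass, mean and variance by adding $\nu\mathbf 1_{[-1,1]}$ times a quadratic polynomial with coefficients $O(s^\infty)$. Finally let $n\to\infty$ sufficiently slowly as $t\to0$. ∎

Fix a small $\delta>0$ and set $t=N^{-\delta}$. We write $O_*(N^{-p})$ for $O(N^{-p+C\delta})$ with an absolute constant $C$. Let $W$ be the Wigner matrix with entry density $\nu_t$, and put $H_0=\sqrt{1-t}\,W$.

By Lemma 6, the laws of $H$ and $H_0+\sqrt t\,\mathsf G$ differ by $O(N^{-\infty})$ in total variation. The moments of $\nu_t$ are bounded uniformly in $t$. By Cauchy–Schwarz, it follows that $(1-t)^2\kappa_W=\kappa+O(N^{-\infty})$, where $\kappa_W$ is the value of $\kappa$ for $W$.

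We use two published results. Their constants depend on the entry law only through bounds on its moments.

**(a) Rigidity** [24]. With probability $1-O(N^{-\infty})$, the spectrum of $W$ lies in $[-3,3]$, and its counting function differs from that of $N\varrho_{\rm sc}$ by at most $N^\delta$ everywhere. Call this event $\Omega$.

**(b) Variance** [16, Theorem 2.4 and Eq. (26)]. For real $f\in H^2(\mathbb R)$ supported in $[-4,4]$,
$$\operatorname{Var}\operatorname{tr}f(W)=\sum_{k\ge1}kf_k^2+2\kappa_Wf_2^2+O\big(N^{-1/2+\delta}\|f\|_{H^2}^2\big),$$
where $f_k=\pi^{-1}\int_0^\pi f(2\cos\vartheta)\cos k\vartheta\,d\vartheta$.

Conditioning on $\Omega$ costs $O(N^{-\infty})$. Below, $\mathbb E$ and $\operatorname{Cov}$ refer to $H_0$ conditioned on $\Omega$.

Let $g_0$ be the Stieltjes transform of the semicircle law of variance $1-t$. It satisfies $z=-1/g_0-(1-t)g_0$. Integration by parts and (a) give
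$$|g(z)-g_0(z)|\le\frac{\pi N^\delta}{N|\mathrm{Im}\,z|}.$$
Since $|g_0'(z)|\le C|\mathrm{Im}\,z|^{-1/2}$, hypothesis (H) holds on any compact interval $I\subset(-2,2)$. We choose $I$ to contain $\operatorname{supp}w$ in its interior, and shrink it slightly when needed. Note that $\epsilon=O_*(N^{-1})$.

Write $x=-2\cos\vartheta$. The saddles corresponding to $g_0$ are
$$\zeta^0_\sigma(x)=x+te^{i\sigma\vartheta},\qquad\text{with}\quad g_0(\zeta_\sigma^0(x))=e^{i\sigma\vartheta}.$$
Linearizing $\zeta=x+tg(\zeta)$ gives, uniformly on $\mathcal U$,
$$\zeta_\sigma-\zeta_\sigma^0=t\,(\zeta^0_\sigma)'\,(g-g_0)(\zeta^0_\sigma)+O_*(N^{-2})=O_*(N^{-1}).\tag{24}$$

### 5.2 Proof of Theorem 2

By (24) and Cauchy's estimates, $\varrho$ and $\varrho'$ differ from $\varrho_{\rm sc}$ and $\varrho'_{\rm sc}$ by $O_*(N^{-1})$. We may therefore replace $\varrho$ by $\varrho_{\rm sc}$ in (23), with total error $O_*(N^{-3})$. Average over $H_0$, integrate the $Q$ term by parts, and use
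$$\frac{\varrho_{\rm sc}'^2}{\varrho_{\rm sc}^4}=\frac{\pi^2}4\mu^2(\mu-1),\qquad\frac1{\varrho_{\rm sc}}\Big(\frac1{\varrho_{\rm sc}}\Big)''=\frac{\pi^2}4\mu^2(3\mu-2).$$
Choosing $\delta$ small in terms of $\eta$ gives (6). ∎

### 5.3 Proof of Theorem 1

**The unfolding.** In the variable $x$, the smooth part of the conditional density is $\Lambda=N\varrho+\operatorname{tr}c(x,x)$. By (17) and (24),
$$\Lambda=N\varrho_{\rm sc}+\sum_\sigma\frac\sigma{2\pi i}(\zeta_\sigma^0)'\,N(g-g_0)(\zeta_\sigma^0)+O_*(N^{-1})=N\varrho_{\rm sc}+O(N^\delta/t)\tag{25}$$
on $\mathcal U$.

Insert (14) into (3). The oscillating terms are negligible, because each integration by parts gains $N^{-1/2}$. All moments of $\chi$ of positive order vanish, and $\Lambda$ varies on the scale $t\gg N^{-1/2}$. Thus
$$\mathcal N'=\mathbb E\Lambda+O(N^{-\infty}),\tag{26}$$
and the same holds for every derivative.

The map $Nx\mapsto\xi=\mathcal N(x)$ is therefore an admissible change of variable in the sense of Section 2.1. Conditionally on $H_0$, the unfolded levels are modulated, with
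$$\rho=N\varrho/\mathcal N',\qquad\bar\rho=\Lambda/\mathcal N'.$$
By (25), $\partial_\xi^n(\rho-1)=O(N^\delta\epsilon^{n+1})$ for $n\ge0$. So we may take $\theta=O_*(N^{-1})$.

Give $d_n$ the weight $n+1$. By (8), the bracket of a monomial of weight $j$ in the $d_n$, times a smooth function, is $O_*(N^{-j})$. By (11) and (26), $\mathbb E[d_0]$ and $\mathbb E[d_1]$ are $O(N^{-\infty})$. It remains to compute $\mathbb E\mathcal W$.

**The covariance.** Apply (b), with polarization, to the real and imaginary parts of smooth cutoffs of $1/(\sqrt{1-t}\,x-z)$. Their $H^2$ norms are $O(t^{-3})$ for $|\mathrm{Im}\,z|\ge c_0t$. Summing the geometric series gives the bilinear covariance
$$\operatorname{Cov}\big(Ng(z),Ng(\tilde z)\big)=\partial_z\partial_{\tilde z}\Big[-\log\big(1-(1-t)g_0\tilde g_0\big)+\frac\kappa2g_0^2\tilde g_0^2\Big]+O_*(N^{-1/2}),$$
where $\tilde g_0=g_0(\tilde z)$. Since
$$z-\tilde z=\frac{(g_0-\tilde g_0)\big(1-(1-t)g_0\tilde g_0\big)}{g_0\tilde g_0},$$
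this is equivalent to
$$\operatorname{Cov}\big(Ng(z),Ng(\tilde z)\big)+\frac1{(z-\tilde z)^2}=\partial_z\partial_{\tilde z}\Big[\log(g_0-\tilde g_0)+\frac\kappa2g_0^2\tilde g_0^2\Big]+O_*(N^{-1/2}).\tag{27}$$

On the other hand, by (17) and (24), the leading part of $-\operatorname{tr}(k(x,y)k(y,x))$ is
$$\sum_{\sigma,\tau}\frac{\sigma\tau}{(2\pi i)^2}\,\frac{(\zeta^0_\sigma)'(x)\,(\zeta^0_\tau)'(y)}{(\zeta^0_\sigma(x)-\zeta^0_\tau(y))^2}.$$
The remainder is regular at $x=y$, since the double poles agree and both expressions are symmetric. By the maximum principle it is $O_*(N^{-1})$.

When we add $\operatorname{Cov}(\Lambda(x),\Lambda(y))$, computed from (25), the left side of (27) appears for each pair $(\sigma,\tau)$. Put $y=-2\cos\tilde\vartheta$. Since $g_0(\zeta_\sigma^0)=e^{i\sigma\vartheta}$, the dependence on $t$ drops out, and
$$\begin{aligned}
&\operatorname{Cov}(\Lambda(x),\Lambda(y))-\mathbb E\operatorname{tr}\big(k(x,y)k(y,x)\big)\\
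&\qquad=\frac1{2\pi^2}\,\partial_x\partial_y\left[\log\left|\frac{\sin\frac{\vartheta+\tilde\vartheta}2}{\sin\frac{\vartheta-\tilde\vartheta}2}\right|+\kappa\sin2\vartheta\sin2\tilde\vartheta\right]+O_*(N^{-1/2}).
\end{aligned}$$
The error is analytic on a neighbourhood of width comparable to $t$, including the diagonal. It may therefore be differentiated.

Let $q=\int_{-2}^x\varrho_{\rm sc}$ and $\tilde q=\int_{-2}^y\varrho_{\rm sc}$. By (25) and (26), $\mathcal N'/N=\varrho_{\rm sc}+O_*(N^{-1})$, and this holds for any fixed number of derivatives. Passing to the unfolded variables in (12), we obtain
$$\mathbb E\mathcal W=N^{-2}\big(V(q,\tilde q)+O_*(N^{-1/2})\big)\tag{28}$$
in $C^2$ as a function of $(q,\tilde q)$. Here $V$ is the smooth function
$$V(q,\tilde q)=\frac1{2\pi^2}\,\partial_q\partial_{\tilde q}\left[\log\frac{(q-\tilde q)\sin\frac{\vartheta+\tilde\vartheta}2}{\sin\frac{\vartheta-\tilde\vartheta}2}+\kappa\sin2\vartheta\sin2\tilde\vartheta\right].$$

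**Conclusion.** Expand $\mathcal J_4$ in the $d_n$ and use (11), (22) and (28). This gives
$$\mathbb E[\mathcal J_4]=P^{(0)}_{\rm c}-6N^{-2}V(q,q)\,P_{\rm c}^{(2)}+O_*(N^{-5/2}).$$
In the same way,
$$\begin{aligned}
\mathbb E[1/\rho_0]&=1+N^{-2}V(q,q)+O_*(N^{-5/2}),\\
\mathbb E[\rho_1^2/\rho_0^3]&=N^{-4}\,\partial_q\partial_{\tilde q}V\big|_{\tilde q=q}+O_*(N^{-9/2}).
\end{aligned}$$
Also $\mathcal Z=\int w\,d\xi+O(N^{-\infty})$, $d\xi=N(1+O_*(N^{-1}))\,dq$, and $\partial_\xi^2w=N^{-2}\partial_q^2w+O_*(N^{-3})$. The constant term of $\mathbb E[1/\rho_0]$ drops out of (21) exactly, because $\int\partial_\xi^2w\,d\xi=0$.

Averaging (13) and (21) over $H_0$, and choosing $\delta$ small, we obtain (4) and (5) with
$$A_2=-6V(q,q),\qquad A_4=\frac{15}{\pi^2}\,\partial_q\partial_{\tilde q}V\big|_{\tilde q=q},\qquad B_4=\frac{d^2}{dq^2}V(q,q).$$

To evaluate these, let a dot denote $d/dq$. Then
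$$\mu=\sin^{-2}\vartheta,\qquad\dot\vartheta=\pi\mu/2,\qquad\dot\mu^2=\pi^2\mu^4(\mu-1).$$
The only term of $V$ that needs a limit on the diagonal is
$$\partial_q\partial_{\tilde q}\log\frac{\sin\frac{\vartheta-\tilde\vartheta}2}{q-\tilde q}=\frac T3+\Big(\frac{\ddot T}{120}+\frac{T^2}{15}\Big)(q-\tilde q)^2+O\big((q-\tilde q)^4\big).$$
Here $T=\frac{\pi^2}{16}\mu^2(8\mu-3)$ is half the Schwarzian derivative of $e^{i\vartheta}$ with respect to $q$, evaluated at the midpoint. Differentiating the other two terms directly, we find
$$V(q,q)=-\frac{11\mu^3-3\mu^2}{96}+\frac\kappa2(\mu-2)^2,$$
$$\frac{16}{\pi^2}\,\partial_q\partial_{\tilde q}V\big|_{\tilde q=q}=-\frac1{30}\Big(100\mu^6-111\mu^5+\frac{135}8\mu^4\Big)-\frac{19}{16}\mu^6+\frac98\mu^5+8\kappa\mu^4(\mu-1).$$
These give the polynomials in Theorem 1. ∎

### 5.4 Proof of Theorem 3

Now $t=N^{1-\gamma}$ and $\epsilon=N^{\gamma-2}$. The condition $\gamma>4/3$ means that $Nt^3\to0$. Choose a compact interval $I$, containing $\operatorname{supp}w$ in its interior, on which $\nu_0>0$. Let $g_0$ be the Stieltjes transform of $\nu_0$. It is bounded on the upper half-plane, together with its derivatives.

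For $\mathrm{Im}\,z\ge c_0t/2$, the summands of $g(z)$ are $O(\epsilon)$ and their total variance is $O(\epsilon)$. Apply Bernstein's inequality on a polynomially fine net in $|z|\le2N$. For $|z|>2N$, use that $\max_j|\alpha_j|\le N$ with probability $1-O(N^{-\infty})$. We conclude that, with probability $1-O(N^{-\infty})$,
$$|g(z)-g_0(z)|\le N^\delta\epsilon^{1/2}\qquad\text{for all }z\text{ with }\mathrm{Im}\,z\ge c_0t/2.$$
Since $t\le\epsilon^{1/2}$, Cauchy's estimate gives (H) with $\theta=CN^\delta\epsilon^{1/2}$, for small $\delta$. It also gives $g''=O(\theta/t^2)$ for $\mathrm{Im}\,z\ge c_0t$.

Put $\zeta^0=x+tg_0(x+i0)$ and $\Gamma=\mathrm{Im}\,\zeta^0=\pi t\nu_0(x)$. Then $\zeta-\zeta^0=O(t\theta)$ and $\varrho=\nu_0+O(\theta)$. Moreover,
$$\varrho'=\frac1\pi\mathrm{Im}\big(g'(\zeta)\zeta'\big)=Y+O(\theta^2/t),\qquad Y=\frac1\pi\mathrm{Im}\,g'(\zeta^0)=O(\theta/t).$$
We have $Y=N^{-1}\sum_jp_\Gamma'(\mathrm{Re}\,\zeta^0-\alpha_j)$, where $p_\Gamma(y)=\Gamma/(\pi(y^2+\Gamma^2))$. This is a sum of independent terms, with $\mathbb EY=O(1)$. Since $\int p_\Gamma'^2=1/(4\pi\Gamma^3)$ and $N\Gamma^3\to0$,
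$$\mathbb EY^2=\frac{\nu_0(x)}{4\pi N\Gamma^3}\,(1+o(1))$$
uniformly on $I$. Discarding the exceptional event changes this expectation by $O(N^{-\infty})$. On its complement,
$$\mathbb E\,\frac{\varrho'^2}{N^2\varrho^3}=\frac{\nu_0}{4\pi N_{\rm T}^3}\,(1+o(1))+O(\epsilon^2\theta^3).$$

For small $\delta$ we have $\epsilon^2\theta^3=o(\epsilon^3)$. The $Q$ term in (23) is $O(N^{-2})=o(\epsilon^3)$, and the remainder there is also $o(\epsilon^3)$. Averaging (23) over the $\alpha_j$ proves the theorem. ∎

The arguments use the determinantal structure of a GUE perturbation, the energy average, and, for Wigner matrices, smoothness of the entry density. They do not cover real symmetric matrices, discrete entries, or spacings of a fixed index.
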